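# The Computational Price of a Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Warmuth showed that a shifting disjunction can be tracked efficiently at a cost per shift close to the number of bits that describe the shift. We ask whether this carries over to other easily learned classes when the comparator is charged for its classification errors. Our concepts consist of at most $k$ intervals on a line, combined by disjunction or by parity, and an instance consists of $r=1$ or $r=2$ points. These concepts can be learned, and relearned after a change to a known concept, in polynomial time and at polylogarithmic cost per interval. With unlimited time they can be tracked at logarithmic cost per shift.

We give a polynomial-time tracking algorithm that pays $k^{r/2}$ per shift, up to logarithmic factors. We prove that this exponent is optimal for polynomial-time algorithms, assuming that sparse noisy linear equations are pseudorandom on matrices of polynomial dual distance. Thus for $r=2$ one cannot do substantially better than to start afresh after every shift. For parities the lower bound allows any constant factor on the errors of the comparator. For disjunctions it applies to factors sufficiently close to one. For $r=2$, a lower bound of nearly $\sqrt k$ per shift already follows from the hardness of random 3XOR.

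**Keywords:** on-line learning, concept drift, Winnow, amortized analysis, computational lower bounds

## 1. Introduction

Auer and Warmuth (1998) proved mistake bounds of the form
$$cA+O(\sqrt{AB}+B)$$
for disjunctions. Here $A$ counts the attribute errors of the comparator, $B$ is the length of its description, and $c=1$ for their randomized algorithm. Their central finding was that the bound keeps this form when the comparator shifts. Each added or removed literal contributes only logarithmically many bits to $B$, and the algorithm stays efficient. They proposed to apply the method to unions of simple basic concepts. They also asked, in effect, whether an efficient algorithm must count attribute errors in place of classification errors.

For some unions of simple concepts, classification errors are no obstacle as long as the comparator is fixed. This leads to the question of the present paper. *If a class can be learned efficiently at the cost of its description length, can it be tracked efficiently at that cost?* Under the assumptions of Section 6 the answer is no, already for intervals on a line, and we determine the exponent of the true cost.

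### 1.1. The basic setup

A concept is a set of intervals in $\{1,\dots,n\}$. An instance consists of $r\in\{1,2\}$ points. We study two ways of producing a label.

* *Disjunctions.* The label is 1 if some interval of the concept contains some point of the instance. This is a monotone disjunction with one attribute per interval. For $r=1$ it is membership in a union of intervals.
* *Parities.* The label is the parity of the number of incidences between the intervals and the points. The concept cuts the line into two sides. For $r=1$ we predict the side of a point, and for $r=2$ whether two points are separated.

Both classes are easy without shifts. They remain easy when the learner is handed a concept and is told that the comparator differs from it in a few intervals. We call this *relearning*. In both cases the cost per unknown interval is polylogarithmic (Theorem 2).

### 1.2. Shifting intervals

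A shift adds or removes one interval. Suppose a schedule of concepts makes $Z$ shifts and $Q$ classification errors and never holds more than $k$ intervals. We seek mistake bounds $cQ+RZ$, and call $R$ the *price of a shift*. For $c$ close to one, and ignoring logarithmic factors, the prices are as follows.

| Task | $r=1$ | $r=2$ |
|---|---|---|
| Learning or relearning, polynomial time | $1$ | $1$ |
| Tracking, unlimited time | $1$ | $1$ |
| Tracking, polynomial time: upper bound | $\sqrt k$ | $k$ |
| Tracking, polynomial time: lower bound under Assumption B | $k^{1/2-\epsilon}$ | $k^{1-\epsilon}$ |
| Tracking, polynomial time: lower bound under Assumption A | | $k^{1/2-\epsilon}$ |

Assumption A is the hardness of random 3XOR. Assumption B is the hardness of sparse noisy linear equations on matrices of polynomial dual distance. For parities the lower bounds hold for every constant $c$. For disjunctions they hold for $c<4/3$ under Assumption A, and for $c\le 1+\gamma(\epsilon)$ under Assumption B. They allow an arbitrary additive polynomial in $n$, so a long training period does not help. For predictors of low degree in the past labels, the bounds of the fourth row hold without any assumption.

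One might expect to track by relearning after each shift. But relearning starts from a known concept, and a tracking algorithm never knows the previous concept completely. Our hard sequences keep unresolved changes alive on many scales at once. Long intervals change often and short ones rarely, and each label depends on one change from every scale.

The main technical step is Lemma 3. It shows that almost $k^{1+r/2}$ labels, produced by $O(k)$ shifts, can be chosen so that no small set of them satisfies a linear relation. The same construction gives conditional lower bounds for strings under edit distance and for rankings under block moves.

### 1.3. Related work

Methods for tracking the best expert charge the description of a whole new expert at each switch (Littlestone & Warmuth, 1994; Herbster & Warmuth, 1998). They can be made efficient for large classes (György, Linder, & Lugosi, 2012), but for our concepts their price is of order $k$. The algorithm of Auer and Warmuth has a logarithmic price for disjunctions of intervals, but one classification error may count as many attribute errors. Efficient weighting schemes for fixed structured concepts are due to Helmbold and Schapire (1997) and Maass and Warmuth (1998). Herbster and Robinson (2019) track labelings of a graph, paying for changes in a cover by uniformly labeled clusters. One parity shift can change order $k$ such clusters.

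Our algorithm is a matrix version of Winnow, and this ingredient is not new (Tsuda, Rätsch, & Warmuth, 2005; Warmuth, 2007). Matrix updates were used for on-line cuts by Hazan, Kale, and Shalev-Shwartz (2012), and with time as side information by Herbster, Pasteris, and Tse (2020). Theorem 2 and the case $r=2$ of Theorem 1 are direct applications of these ideas. For $r=1$ we reduce the price from $k$ to $\sqrt k$ with a partition of space and time in the style of Overmars and Yap (1991).

Daniely, Linial, and Shalev-Shwartz (2013) derived gaps between efficient and inefficient learners from random constraint satisfaction, and our use of Assumption A follows their approach. The arrangement of intervals in layers is adapted from the butterfly reductions of Pătraşcu (2011) for data structures.

The closest lower bound for tracking that we know is by Assos, Brahmbhatt, and Hazan (2026). Under a planted clique assumption for hypergraphs, they show that efficient algorithms for on-line convex optimization cannot fully exploit recurring comparators. Our results concern small edits of Boolean concepts, and our upper and lower bounds have matching exponents.

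### 1.4. Organization of the paper

Section 2 fixes notation. Section 3 describes the algorithm, Section 4 states the upper bounds, and Section 5 proves them. Section 6 contains the assumptions and the lower bounds. Section 7 concludes.

## 2. Notation

Write $[n]=\{1,\dots,n\}$. A *concept* $u$ is a set of intervals of $[n]$. Fix an operation $\circ\in\{\vee,\oplus\}$. The value $u(i)$ is the result of applying $\circ$ to the bits $\mathbf 1[i\in I]$ for $I\in u$. It is 0 if $u$ is empty. For an instance $x=(i)$ put $u(x)=u(i)$, and for $x=(i,j)$ put $u(x)=u(i)\circ u(j)$.

In trial $t=1,\dots,T$ the learner receives $x_t$, predicts a bit, and then receives the label $y_t$. Its number of mistakes is $M$. For a *schedule* $u_1,\dots,u_T$, with $u_0=\emptyset$, let
$$Z=\sum_t|u_t\,\triangle\,u_{t-1}|,\qquad k=\max_t|u_t|,\qquad Q=\sum_t|u_t(x_t)-y_t|.$$
Note that $Z\ge k$. We assume $Z\ge1$ and put $\lambda=2+\log_2(nT)$. The learner knows $n$ and $T$. *Polynomial time* means time polynomial in $n$ and $T$.

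For the upper bounds we round $n$ and $T$ up to powers of two. Let $\varphi_t$ be the indicator vector of the dyadic intervals of $[T]$ that contain $t$. Let $\psi_i$ be the indicator vector of the dyadic intervals of $[n]$ that contain $i$. We regard them as vectors in one space, supported on disjoint sets of coordinates. Then $\|\varphi_t\|^2+\|\psi_i\|^2=\lambda$.

Every interval is a disjoint union of at most $2\lambda$ dyadic intervals. This gives the following fact, which holds for $\varphi$ in the same way.

(F) If a Boolean function $g$ on an interval $J$ changes its value at most $s$ times, then some $0/1$ vector $v$ with $\|v\|^2\le2\lambda(s+1)$ satisfies $v\cdot\psi_i=g(i)$ for all $i\in J$.

## 3. The Algorithm

Algorithm MWIN, shown in Table 1, receives each instance as a positive semidefinite matrix $X_t$ with eigenvalues at most $\rho$. Its weight matrix is $W_t=\exp(S_t)$.

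**Table 1. Algorithm MWIN.**

> **Parameters:** the dimension $N$, the bound $\rho$, and $\gamma\in(0,1]$. Put $\alpha=1+\gamma$ and $\theta=(\ln\alpha)/(\alpha-1)$.
>
> **Initialization:** $S_0=-(\ln N)\,\mathrm{Id}$.
>
> **Prediction:** Compute $s_t=\operatorname{tr}(W_{t-1}X_t)$. Predict 1 with probability $p_t=\min\{1,s_t/\theta\}$.
>
> **Update:** If $y_t=1$ and $p_t=1$, set $S_t=S_{t-1}$. Otherwise set
> $$S_t=S_{t-1}+(2y_t-1)\frac{\ln\alpha}{\rho}X_t .$$

To define $X_t$, let
$$K_\oplus(\varphi,\psi)=(\varphi-\psi)(\varphi-\psi)^\top,\qquad K_\vee(\varphi,\psi)=\tfrac12\big(\varphi\varphi^\top+\psi\psi^\top+K_\oplus(\varphi,\psi)\big).$$
Both matrices are positive semidefinite. For nonnegative vectors their traces are at most $\|\varphi\|^2+\|\psi\|^2$. If $v\cdot\varphi$ and $v\cdot\psi$ are bits, then
$$v^\top K_\circ(\varphi,\psi)\,v=(v\cdot\varphi)\circ(v\cdot\psi).\tag{1}$$

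The matrix $X_t$ is block diagonal.

* For $r=1$ there is one block for each rectangle $I\times J$, where $I$ is an interval of $[T]$ and $J$ is an interval of $[n]$. For $x_t=(i)$ the block equals $K_\circ(\varphi_t,\psi_i)$ if $(t,i)\in I\times J$, and is zero otherwise.
* For $r=2$ there is one block for each interval $I$ of $[T]$. For $x_t=(i,j)$ the block equals $K_\circ(\psi_i,\psi_j)$ if $t\in I$, and is zero otherwise.

In both cases $N$ is polynomial in $nT$, and we may take $\rho=2\lambda$. The number of nonzero blocks does not affect $\rho$. This lets the algorithm compete with all partitions into rectangles at once.

## 4. Results

The constants in the following bounds are absolute.

**Theorem 1 (tracking).** *Let $r\in\{1,2\}$, $\circ\in\{\vee,\oplus\}$ and $\gamma\in(0,1]$. MWIN runs in polynomial time, and for every example sequence and every schedule*
$$\mathbf EM\le(1+\gamma)Q+O\big(Z\,k^{r/2}\lambda^3/\gamma\big).$$

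The algorithm need not know $k$ or $Z$. If bounds on $k$, $Z$ and $Q$ are available, put $H=Zk^{r/2}\lambda^3$ and $\gamma=\min\{1,\sqrt{H/Q}\}$. This gives
$$\mathbf EM\le Q+O(\sqrt{QH}+H).$$
The bound has the form obtained by Auer and Warmuth, but $H$ exceeds the description length by a factor of about $k^{r/2}$. The next two theorems show that this factor disappears if either the tracking or the time limit is removed.

**Theorem 2 (learning and relearning).** *Let $r$, $\circ$ and $\gamma$ be as above, and let $n\ge2$. There is a polynomial-time algorithm which, given a concept $u^*$, satisfies*
$$\mathbf EM\le(1+\gamma)Q+O\big((1+|u\,\triangle\,u^*|)(\log n)^5/\gamma\big)$$
*for every example sequence and every fixed concept $u$ with $Q$ errors.*

Ordinary learning is the case $u^*=\emptyset$.

**Theorem 3 (unlimited time).** *Without a time limit, $\mathbf EM\le(1+\gamma)Q+O(Z\lambda/\gamma)$ can be achieved for all example sequences and all schedules.*

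## 5. Amortized Analysis

We begin with the matrix form of the analysis of Winnow.

**Lemma 1.** *Let $U$ be positive semidefinite with $\operatorname{tr}U\le\tau$, where $\tau\ge1$. Suppose that $\hat u_t=\operatorname{tr}(UX_t)\in\{0,1\}$ for all $t$, and let $Q=\sum_t|\hat u_t-y_t|$. Then MWIN satisfies*
$$\mathbf EM\le(1+\gamma)Q+\frac{4\rho}{\gamma}\big(1+\tau\ln(N\tau)\big).$$

**Proof.** We use the potential $\Phi_t=\operatorname{tr}W_t-\operatorname{tr}(US_t)$. Consider a trial with an update, and put $\sigma=2y_t-1$. By convexity,
$$\exp\big(\sigma(\ln\alpha)X_t/\rho\big)\preceq\mathrm{Id}+(\alpha^\sigma-1)X_t/\rho .$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. It therefore gives
$$\rho(\Phi_{t-1}-\Phi_t)\ge(1-\alpha^\sigma)s_t+\sigma\hat u_t\ln\alpha .$$

Let $e_t=|\hat u_t-y_t|$, and let $m_t$ be the probability of a mistake in trial $t$.

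* If $y_t=0$, then $m_t=p_t\le s_t/\theta$. The right side is $(1-1/\alpha)s_t-e_t\ln\alpha$.
* If $y_t=1$, then $m_t=1-s_t/\theta$. The right side is $m_t\ln\alpha-e_t\ln\alpha$.

In both cases
$$\rho(\Phi_{t-1}-\Phi_t)\ge\frac{\ln\alpha}{\alpha}m_t-e_t\ln\alpha.\tag{2}$$
This also holds in a trial without an update, where $m_t=0$.

Put $\tau_0=\operatorname{tr}U$. Then $\Phi_0=1+\tau_0\ln N$. If $\ell$ is the largest eigenvalue of $S_T$, then $\Phi_T\ge e^\ell-\tau_0\ell\ge\tau_0-\tau_0\ln\tau_0$. Hence $\Phi_0-\Phi_T\le1+\tau\ln(N\tau)$. Summing (2) and using $\alpha/\ln\alpha\le\alpha^2/\gamma\le4/\gamma$ proves the lemma. □

The norm of $S_t$ is at most $\ln N+T$. So $s_t/\theta$ can be approximated by a nonnegative number to within $1/T$ in polynomial time. Using this approximation weakens (2) by at most $(\ln\alpha)/T$, which adds at most 2 to the mistake bound.

The next lemma is the source of the exponent $1/2$.

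**Lemma 2.** *For every schedule, $[T]\times[n]$ can be partitioned into rectangles such that on each rectangle $u_t(i)=f(t)\circ g(i)$ for Boolean functions $f,g$, and*
$$\sum_{\text{rectangles}}(2+s_f+s_g)=O(Z\sqrt k).$$
*Here $s_f$ and $s_g$ count the changes of $f$ and $g$ within the rectangle.*

**Proof.** Divide the trials greedily into maximal phases, each with at most $k$ shifts after its first trial. Every phase but the last, together with the trial that follows it, has more than $k$ such shifts. Thus there are at most $1+Z/k\le2Z/k$ phases.

Fix a phase and put $h=\lceil\sqrt k\,\rceil$. At most $2k$ different intervals occur in the phase. Mark the gaps between consecutive points at which one of them begins or ends. There are at most $4k$ marked gaps. Cut the line at every $h$-th marked gap. This gives at most $5h$ pieces, each with fewer than $h$ marked gaps in its interior.

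Call an interval *local* to a piece $J$ if it begins or ends at a gap in the interior of $J$. An interval is local to at most two pieces. If it is not local to $J$, it contains $J$ or is disjoint from $J$.

For each piece $J$, cut the phase just before every trial in which an interval local to $J$ shifts. Altogether this yields at most $5h+2k\le7h^2$ rectangles.

Consider one rectangle $I\times J$. The local intervals of $u_t$ are the same for all $t\in I$. Let $g(i)$ be their contribution to $u_t(i)$, so that $s_g<h$. Let $f(t)$ be the contribution of the intervals of $u_t$ that contain $J$. Then $u_t(i)=f(t)\circ g(i)$.

The function $f$ changes only when a shift occurs. So $\sum s_f\le k$ over the rectangles of one piece. The phase contributes at most $5hk+7h^2(h+1)=O(k^{3/2})$. Multiplying by the number of phases proves the lemma. □

### 5.1. Proofs of the upper bounds

**Proof of Theorem 1.** Let $r=1$ and take the partition of Lemma 2. For each of its rectangles, (F) gives a vector $v$ with
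$$v\cdot\varphi_t=f(t),\qquad v\cdot\psi_i=g(i),\qquad\|v\|^2\le2\lambda(2+s_f+s_g).$$
The first two requirements concern disjoint coordinates. Let $U$ have the block $vv^\top$ for each rectangle of the partition, and zero blocks elsewhere. Each pair $(t,i)$ lies in exactly one of these rectangles. By (1), $\operatorname{tr}(UX_t)=u_t(x_t)$. Moreover $\operatorname{tr}U=O(\lambda Z\sqrt k)$.

Let $r=2$. Divide $[T]$ into at most $Z+1$ intervals on which the concept is constant. The function $u_t(\cdot)$ changes at most $2k$ times along the line. For each time interval, (F) gives a vector $v$ with $v\cdot\psi_i=u_t(i)$ and $\|v\|^2=O(\lambda k)$. With these blocks $vv^\top$ we again have $\operatorname{tr}(UX_t)=u_t(x_t)$, and $\operatorname{tr}U=O(\lambda Zk)$.

In both cases $\rho=2\lambda$ and $\ln(N\tau)=O(\lambda)$. Lemma 1 gives the theorem. □

**Proof of Theorem 2.** Let $z=|u\,\triangle\,u^*|$. Let $w(i)$ be the number of intervals of $u^*$ that contain $i$, reduced modulo 2 in the parity case. The endpoints of the $z$ changed intervals divide the line into at most $2z+1$ pieces. On each piece, the numbers of intervals of $u$ and of $u^*$ that contain a point differ by a constant. So on each piece, $u(i)=1$ if and only if $w(i)$ lies in a certain interval of values.

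Let $\chi_i$ be the indicator vector of the products of two dyadic intervals that contain $(i,w(i))$. Since $w(i)\le n^2$, we have $\|\chi_i\|^2=O(\log^2n)$. Decomposing each of the $2z+1$ rectangles dyadically gives a vector $v$ with $v\cdot\chi_i=u(i)$ and $\|v\|^2=O((z+1)\log^2n)$.

Run MWIN with $X_t=\chi_i\chi_i^\top$ for $r=1$, and with $X_t=K_\circ(\chi_i,\chi_j)$ for $r=2$. Apply Lemma 1 with $U=vv^\top$. □

**Proof of Theorem 3.** The randomized Weighted Majority algorithm with prior $\pi$ and update factor $1/(1+\gamma)$ satisfies $\mathbf EM\le(1+\gamma)Q+(2/\gamma)\ln(1/\pi(E))$ for every expert $E$ with $Q$ errors (Littlestone & Warmuth, 1994). Use the schedules as experts. Under the prior, let each interval shift in each trial independently with probability $1/(2n^2T)$. Then $\ln(1/\pi(E))\le Z\ln(2n^2T)+1$. □

## 6. Lower Bounds

We say that a tracking algorithm has *factor $c$ and exponent $\mu$* if there is an integer $C$ such that, for all $n$ and $T$, all example sequences and all schedules,
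$$\mathbf EM\le cQ+CZk^{\mu}\lambda^C+Cn^C.\tag{3}$$
Theorem 1 achieves every factor $c>1$ with exponent $r/2$.

Knowing $k$, $Z$ and $Q$ in advance does not evade the bounds below. Polynomially many tunings can be combined by Weighted Majority, at the cost of an arbitrarily small increase in the factor.

Let $G$ be a binary matrix with $N$ columns. A *noisy codeword* with noise rate $\eta$ is $G\xi\oplus e$, where $\xi\in\{0,1\}^N$ is uniform and the bits of $e$ are independently 1 with probability $\eta$. It is *pseudorandom* if no family of polynomial-size circuits, given $G$, distinguishes it from a uniform vector with constant advantage for infinitely many $N$.

**Assumption A.** *For all constants $\eta,\epsilon\in(0,1/2)$, noisy codewords are pseudorandom when $G$ has $\lceil N^{3/2-\epsilon}\rceil$ independent, uniformly random rows with three ones.*

**Assumption B.** *For all constants $d$, $\delta>0$ and $\eta\in(0,1/2)$, noisy codewords are pseudorandom for every family of matrices with $d$ ones per row in which any $N^\delta$ rows are linearly independent over $\mathbb F_2$.*

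Assumption A is the usual form of the hardness of random 3XOR (Feige, 2002; Alekhnovich, 2003; Applebaum, Barak, & Wigderson, 2010). Assumption B is a polynomial-security form of the dual distance assumption of Applebaum, Damgård, Ishai, Nielsen, and Zichron (2017). Assumptions that range over all matrices of some kind call for caution (Oliveira, Santhanam, & Tell, 2019). We use Assumption B only for the matrices constructed in Lemma 3.

**Theorem 4.** *Suppose Assumption B holds. Let $r\in\{1,2\}$ and $\epsilon\in(0,1/2)$.*

*(a) For parities, no polynomial-time algorithm has a constant factor and exponent $r/2-\epsilon$.*

*(b) For disjunctions, there is $\gamma(\epsilon)>0$ such that no polynomial-time algorithm has factor $1+\gamma(\epsilon)$ and exponent $r/2-\epsilon$.*

**Theorem 5.** *Suppose Assumption A holds. Let $r=2$ and $\epsilon\in(0,1/2)$. No polynomial-time algorithm has exponent $1/2-\epsilon$ together with a constant factor for parities, or together with a factor $c<4/3$ for disjunctions.*

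### 6.1. Labels without short relations

Fix $\epsilon\in(0,1/2)$ and put
$$L=\lceil4/\epsilon\rceil,\qquad d=r(L+1),\qquad\kappa=r/2-\epsilon/2 .$$
For an integer $m\ge2$ let $\nu=m^L$.

A *cell* is a tuple $q=(a,b^1,\dots,b^r)$ of words in $[m]^L$. The word $a$ will specify a time, and the words $b^h$ will specify points. For $h\in[r]$ and $0\le j\le L$, the cell has the *node*
$$v_{h,j}(q)=\big(h,\ j,\ a_1\dots a_{L-j},\ b^h_1\dots b^h_j\big).$$
Thus each cell has $d$ nodes, and there are $d\nu$ nodes in all.

An *even cover* is a nonempty set of cells in which every node occurs an even number of times. Even covers are exactly the linear relations among the rows of the incidence matrix of cells and nodes.

**Lemma 3.** *There is a set $\mathcal G$ of at least $\nu^{1+\kappa}/2$ cells that contains no even cover of size at most $D=(\nu^{\epsilon/4}/2)^{2/d}$.*

**Proof.** We first count the minimal even covers $\{q_1,\dots,q_\ell\}$ of a given size $\ell$.

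For each $(h,j)$, choose a perfect matching $P_{h,j}$ of $[\ell]$ in which matched cells have the same node $v_{h,j}$. In particular $\ell$ is even. The union of the $d$ matchings is connected, since each of its components is an even cover. There are at most $\ell^{d\ell/2}$ possible systems of matchings. Fix one with a connected union.

For $0\le j\le L$, define the following partitions of $[\ell]$.

* $F_j$ consists of the components of the union of all $P_{h,j'}$ with $h\in[r]$ and $j'\le j$.
* $E_{h,j}$ consists of the components of the union of all $P_{h,j'}$ with $j'\ge j$, for the given $h$.

For $j<L$, the digit $a_{L-j}$ appears in all nodes $v_{h,j'}$ with $j'\le j$. It is therefore constant on each class of $F_j$. Similarly, for $j\ge1$, the digit $b^h_j$ is constant on each class of $E_{h,j}$.

We claim that for every $j$,
$$|F_j|+\sum_h|E_{h,j}|\le r\ell/2+1.\tag{4}$$
To see this, form a multigraph whose vertices are the classes of these $r+1$ partitions. A pair of $P_{h,j}$ lies in one class of $F_j$ and in one class of $E_{h,j}$. Join these two classes by an edge. There are $r\ell/2$ edges.

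The $r+1$ classes that contain a given index are connected to one another by these edges. Two indices matched by some $P_{h,j'}$ share a class of $F_j$ if $j'\le j$, and a class of $E_{h,j}$ if $j'\ge j$. Since the union of the matchings is connected, so is the multigraph. This proves (4).

Now sum (4) over $j=0,\dots,L$. The term $|F_L|=1$ corresponds to no digit. So the number of digits that can be chosen freely is at most $(L+1)r\ell/2+L$. Hence the number of minimal even covers of size $\ell$ is at most
$$\ell^{d\ell/2}\;\nu^{\,1+(r/2)(1+1/L)\ell}.$$

Select each of the $\nu^{r+1}$ cells independently with probability $\nu^{\kappa-r}$. We have
$$r-\kappa-\frac r2\Big(1+\frac1L\Big)=\frac\epsilon2-\frac r{2L}\ge\frac\epsilon4 .$$
For $\ell\le D$, the expected number of selected minimal even covers of size $\ell$ is thus at most
$$\nu\,\big(\ell^{d/2}\nu^{-\epsilon/4}\big)^\ell\le\nu\,2^{-\ell}.$$
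The sum over even $\ell\ge2$ is at most $\nu/3$.

Delete one cell from each of these covers. The remaining set has no even cover of size at most $D$. Its expected size is at least $\nu^{1+\kappa}-\nu/3\ge\nu^{1+\kappa}/2$. □

Let $G$ be the incidence matrix of $\mathcal G$. It has $N=d\nu$ columns and $d$ ones per row. Put $\delta=\epsilon/(4d)$. For large $m$ we have $D\ge N^\delta+1$, so Assumption B applies to $G$.

### 6.2. From noisy codewords to tracking

A *round* is a sequence of $T_0$ examples whose instances are determined by a matrix $G$ and whose labels are a noisy codeword of $G$. The matrix is either fixed or drawn as in Assumption A.

**Lemma 4.** *Let $\mu\ge0$, $\zeta>0$, $c\ge1$ and $\beta<1/(2c)$ be constants. Suppose that for infinitely many $n$ there is a round with $\Omega(n^{1+\mu+\zeta})\le T_0\le\mathrm{poly}(n)$ and $N=\Theta(n)$. Suppose the round has a schedule with $O(n)$ intervals, $O(n)$ shifts, and at most $(\beta+o(1))T_0$ expected errors. If a polynomial-time algorithm has factor $c$ and exponent $\mu$, then the noisy codewords of these rounds are not pseudorandom.*

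**Proof.** Concatenate $n^C$ independent rounds, with $C$ as in (3). Passing from one round to the next takes $O(n)$ shifts. Divide (3) by $T=n^CT_0$ and take expectations. The algorithm errs in a uniformly chosen trial with probability at most
$$c\beta+O(n^{-\zeta}\lambda^C)+o(1)=c\beta+o(1).$$

The distinguisher chooses a random round and uses its input for that round. It generates the other rounds itself and runs the algorithm. It accepts if the algorithm errs in a uniformly chosen trial of the chosen round.

On a noisy codeword it accepts with probability at most $c\beta+o(1)$. On a uniform vector each label of the chosen round is independent of the prediction, so it accepts with probability $1/2$. □

For disjunctions we need one calculation. The disjunction and the parity of $d$ independent fair bits differ with probability $1/2-2^{-d}$. If the parity is then flipped with probability $\eta$, they differ with probability
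$$\tfrac12-(1-2\eta)2^{-d}.\tag{5}$$

**Proof of Theorem 4.** Let $n=r\nu$. Divide the line into $r$ segments, and index the points of each segment by $[m]^L$ in lexicographic order. For a word $w$ of length $j\le L$, let $I(h,w)$ be the interval of those points in segment $h$ whose index begins with $w$.

The round has one trial for each cell $(a,b^1,\dots,b^r)\in\mathcal G$, in lexicographic order of $a$. The instance consists of the point $b^h$ in segment $h$, for $h\in[r]$. The labels are the noisy codeword $G\xi\oplus e$, where $\xi$ assigns a bit to each node.

In a trial with time word $a$, let the concept contain $I(h,w)$, for $|w|=j$, if and only if
$$\xi(h,\ j,\ a_1\dots a_{L-j},\ w)=1 .$$
The concept has at most $r\sum_{j\le L}m^j\le2n$ intervals.

The interval $I(h,w)$ can shift only in the first trial or when the prefix $a_1\dots a_{L-j}$ changes. So it shifts at most $m^{L-j}$ times. There are $rm^j$ intervals with $|w|=j$. Hence the round has at most
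$$\sum_{j=0}^Lrm^j\,m^{L-j}=d\nu=O(n)$$
shifts.

Exactly $d$ of the intervals $I(h,w)$ contain a point of the instance, and each of them contains just one. Their presence is governed by the bits of $\xi$ at the $d$ nodes of the cell. The concept therefore predicts the parity, or the disjunction, of these $d$ independent fair bits.

We apply Lemma 4 with $\mu=r/2-\epsilon$ and $\zeta=\epsilon/2$.

For (a), given a factor $c\ge1$, choose $\eta=1/(4c)$. The schedule errs only on flipped labels, so $\beta=\eta<1/(2c)$.

For (b), choose $\eta=1/4$. By (5), $\beta=(1-2^{-d})/2$. With $\gamma(\epsilon)=2^{-d}$ we get $(1+\gamma(\epsilon))\beta<1/2$.

In both cases Lemma 4 contradicts Assumption B. □

**Proof of Theorem 5.** Draw $\lceil N^{3/2-\epsilon/2}\rceil$ rows as in Assumption A. Write each row as a triple $(i,j,l)$ of distinct indices, and sort the rows by $i$. Let $n=2N$. The instance for the row $(i,j,l)$ is $(j,N+l)$.

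Throughout the round, the concept contains the singletons $\{j\}$ and $\{N+j\}$ for every $j$ with $\xi_j=1$. In a trial with first index $i$ it also contains the interval $[N]$ if and only if $\xi_i=1$. This takes at most $3N$ shifts, and the concept predicts $\xi_i\circ\xi_j\circ\xi_l$.

For parities $\beta=\eta$. For disjunctions (5) gives $\beta=3/8+\eta/4$. Choose $\eta$ small enough that $c\beta<1/2$, and apply Lemma 4 with $\mu=1/2-\epsilon$ and $\zeta=\epsilon/2$. □

### 6.3. Further consequences

Lemma 3 also gives a lower bound that needs no assumption.

**Theorem 6.** *For each $\epsilon\in(0,1/2)$ and $r\in\{1,2\}$ there is $\delta>0$ with the following property. Consider algorithms, of any running time, whose probability of predicting 1 is a polynomial of degree at most $n^\delta$ in the earlier labels. The coefficients may depend arbitrarily on the instances. For these algorithms, both conclusions of Theorem 4 hold unconditionally.*

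**Proof.** Use the concatenated rounds from the proof of Theorem 4. Any $\lfloor D\rfloor$ rows of $G$ are linearly independent, so any $\lfloor D\rfloor$ labels are independent and uniform. For $\delta=\epsilon/(4d)$ and large $m$ we have $n^\delta+1\le D$. Thus $2y_t-1$ is uncorrelated with every polynomial of degree at most $n^\delta$ in the earlier labels. The algorithm errs with probability exactly $1/2$ in every trial. This contradicts the bound $c\beta+o(1)$ derived from (3) in Lemma 4. □

We turn to two other measures of shift size.

* *Strings.* The concept is a binary string of length $n$, and an instance asks for the bit at one position. A shift is an insertion, a deletion or a substitution. Equivalently, we track a disjunction on instances with one active attribute, measuring shifts by edit distance in place of Hamming distance.
* *Rankings.* The concept is an ordering of $n$ items, and an instance asks which of two items comes first. A shift moves a block of consecutive items to another place.

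In both models a shift is described by $O(\lambda)$ bits.

**Corollary 1.** *Suppose Assumption B holds, and let $c$, $C$ and $\epsilon\in(0,1/2)$ be constants. In neither model does a polynomial-time algorithm always achieve*
$$\mathbf EM\le cQ+CZn^{1/2-\epsilon}\lambda^C+Cn^C .$$

**Proof.** We simulate the parity schedule for $r=1$ from the proof of Theorem 4. Write $I(w)$ for $I(1,w)$.

For strings, assign a word to each $w$ recursively. If $|w|=L$, start with the alternating word of length $L+2$ that ends in 0. Otherwise start with the concatenation of the words of $w1,\dots,wm$. Then add one extra 0, in front if $I(w)$ is in the concept and at the end otherwise.

The lengths of these words do not depend on the concept, and the word of the empty prefix has length $O(\nu)$. This word is our string. A shift of an interval costs one deletion and one insertion.

If a point $b$ lies in $s$ intervals of the concept, then its alternating word is displaced to the right by $s\in\{0,\dots,L+1\}$ positions. The position at which that word ends for $s=0$ therefore holds the bit $s\bmod2=u(b)$.

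For rankings, use two items for each point $b$. They occupy slot $b$ of the first half of the ranking and slot $b$ of the second half, in an order determined by $u(b)$. Comparing them reveals $u(b)$. A shift of an interval exchanges two blocks of slots, which takes at most two block moves.

In both models the size of the concept is $\Theta(\nu)$. A round takes $O(\nu)$ shifts, including the construction of its first concept. The proof of Lemma 4 now applies unchanged. □

## 7. Conclusion

For disjunctions and parities of intervals, learning and relearning are cheap, and so is tracking with unlimited time. Under Assumption B, the exponent of the price for polynomial-time tracking with factors close to one is exactly $1/2$ for one point and exactly $1$ for two points. Under Assumption A the price for two points is still polynomial. So, under either assumption, the attribute errors in the bound of Auer and Warmuth cannot be replaced by classification errors with the same leading constant. This holds even on instances for which the replacement is possible without shifts.

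Several questions remain. The tight lower bounds rest on Assumption B, and we do not know how to derive them from random matrices alone. For disjunctions we have not excluded large constant factors. Our hard sequences contain errors, and the price of a shift on error-free sequences is open. We also have no matching upper bounds for strings or rankings.
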